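# For Countably Coherent Bayesians, Modesty About Error Requires Imprecision, but Arbitrarily Little

Claude

*Autonomous unpublished manuscript*

Belot (2013) objects that a Bayesian with a countably additive prior must be certain that she will converge to the truth, even on problems where every open-minded method typically fails. Two ways of making her modest have been proposed. Elga (2016) keeps a single prior and drops countable additivity. Weatherson (2015) keeps countable additivity and replaces the single prior with a set of priors, a *representor*.

Each proposal has a cost. A merely finitely additive prior accepts every bet in some countable package that is sure to lose. Moreover, Gong et al. (2021) show that Elga's proposal, like that of Nielsen and Stewart (2019), supports *deceptive* credences, which converge to certainty in a falsehood. Weatherson's agent has neither defect, but the only failure she allows for is a failure to make up her mind. Each of her priors is sure that it will itself converge to the truth, and so is sure that the priors will not end up agreeing on a falsehood. She cannot think: *I may become confident, stay confident, and be wrong.*

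This paper asks when an agent can think that without being exposed to a countable Dutch book. It starts from a remark that Weatherson makes in passing, following Walley (1991): a representor, taken as a corporate body, may be rational although none of its members is. So I let the members be merely finitely additive, and require the agent as a whole to be *countably coherent*. If she accepts each bet in a convergent series with uniformly bounded running totals, she must accept the sum. For Borel hypotheses about a stream of binary data, I prove three things.

- **Imprecision is necessary.** A countably coherent agent is certain that she will end in error only if the gap between her upper and lower credence in the hypothesis stays bounded away from zero. She is also certain not to be deceived (Theorem 3).
- **Arbitrarily little is enough.** For any hypothesis that no finite data can settle, there is an open-minded, countably coherent agent whose posteriors always agree to within $\varepsilon$, and who gives probability at least $1/2-\varepsilon$ to ending in error. She stays modest after every finite body of data, to within a factor $1-\varepsilon$ of the most that coherence allows (Theorem 7).
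- **The possible forms of modesty can be described exactly.** For such a hypothesis, take any joint distribution for the agent's final credence and the truth value. Countably coherent agents of vanishing imprecision can approximate it if and only if the final credence is at least as good a guide to betting as the initial one (Theorem 9).

So for nearly precise agents, what coherence retains of convergence to the truth is a form of Good's (1967) principle: inquiry is not expected to make things worse.

The closest earlier results concern other classes of agents. Juhl and Kelly (1994) stress the dependence of convergence on countable additivity. Purves and Sudderth (1976), Nielsen (2021), Khan, Pedersen and Stinchcombe (2026) and Li (2026) study convergence for single finitely additive priors. Shafer, Vovk and Takemura (2012) prove a version of Lévy's zero-one law for game-theoretic upper probabilities, which are the least committal extensions of one-step assessments. Theorem 3 covers every countably coherent representor, and Theorem 7 shows that their stronger conclusion fails in that generality.

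## 1 The Puzzle

The agent sees the digits of an infinite binary sequence $x$ one at a time. Write $x^n$ for the first $n$ digits, and identify a finite string $s$ with the set of sequences that begin with it. *Events* are Borel sets of sequences, and *gambles* are bounded Borel functions. A *prior* $P$ is a finitely additive probability on the events, and $P(f)$ is its expectation of $f$. The distance between priors is $d(P,P')=\sup_A|P(A)-P'(A)|$.

A *representor* $R$ is a nonempty set of priors, with lower expectation $L(f)=\inf_{P\in R}P(f)$. A gamble $f$ is *acceptable* if $L(f)\ge 0$, and *fair* if both $f$ and $-f$ are acceptable. An event is *null* if every member gives it probability 0. After seeing $s$, the agent's *posteriors* are the functions $P(\cdot\mid s)$ with $P\in R$ and $P(s)>0$.

Call a series of gambles *admissible* if its partial sums are uniformly bounded and converge pointwise.

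> **Countable Coherence.** The sum of an admissible series of acceptable gambles is acceptable.

Every set of countably additive priors satisfies this, by dominated convergence. A single merely finitely additive prior does not. For such a prior there are events $A_n\downarrow\emptyset$ with $P(A_n)\to\beta>0$. The fair gambles $1_{A_n}-P(A_n)$ are then the partial sums of an admissible series of fair gambles whose sum is $-\beta$. This is the familiar Dutch book argument for countable additivity (Adams 1962; Williamson 1999).

Fix an event $H$, the hypothesis, and let $v$ be its indicator. Let $l(s)$ and $u(s)$ be the infimum and supremum of the posterior probabilities of $H$ after $s$. If $s$ is null, put $l(s)=0$ and $u(s)=1$. Then $1_s(v-c)$ is acceptable whenever $l(s)\ge c$, and $1_s(c-v)$ is acceptable whenever $u(s)\le c$. Write $l_n=l(x^n)$ and $u_n=u(x^n)$, and put
$$l_\infty=\limsup_n l_n,\qquad u_\infty=\liminf_n u_n .$$

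The agent is *confident* in $H$ when $l_n>1/2$, and confident in $\neg H$ when $u_n<1/2$. She *ends in error* if, from some time on, she is confident in whichever of the two is false. Call this event $W$.

Say that $H$ is a *Belot problem* if both $H$ and $\neg H$ meet every string, so that no finite data settle it. The hypothesis that $x$ is periodic is an example. For such problems we would like three properties.

- **Open-Mindedness.** Every string has an extension after which she is confident in $H$, and one after which she is confident in $\neg H$.
- **$\delta$-Modesty.** For every string $s$ we have $L(s)>0$, and $P(W\mid s)\ge\delta$ for all $P\in R$.
- **$\varepsilon$-Precision.** After any string, any two of her posteriors are at distance at most $\varepsilon$.

The first is, up to the handling of ties, what Weatherson calls evidence-responsiveness. The second, for some $\delta>0$, is the resilient modesty he hopes for, with error in place of mere failure.

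Even one countably additive member rules out modesty about error. Lévy's theorem says that for such a member $P$, we have $P(H\mid x^n)\to v(x)$ almost surely. Since $l_n\le P(H\mid x^n)\le u_n$ almost surely, $P(W)=0$. So a modest agent must consist entirely of priors that would be Dutch-bookable on their own.

## 2 What Coherence Rules Out

Throughout this section $R$ is countably coherent and $H$ is any event.

**Lemma 1.**

(a) *Uniformly bounded acceptable gambles $f_1,f_2,\dots$ with disjoint supports have an acceptable sum.*

(b) *A countable union of null events is null. In applying Countable Coherence, convergence off a null event suffices.*

(c) *If uniformly bounded gambles $g_j$ converge to a gamble $g$ off a null event, and $\sup_{P\in R}|P(g_j)|\to0$, then $g$ is fair.*

*Proof.* Part (a) is a special case of Countable Coherence. For (b), make the null events $A_j$ disjoint and apply (a) to the gambles $-1_{A_j}$. For the second claim, set all the gambles to zero on the exceptional event, which changes no expectation.

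For (c), pass to a subsequence along which $e_j=\sup_P|P(g_j)|$ is summable. For either choice of sign, the gambles $\pm(g_{j+1}-g_j)+e_j+e_{j+1}$ are acceptable. Summing them over $j\ge k$ gives $|P(g)|\le 3\sum_{j\ge k}e_j$ for every $k$. ∎

Part (a) gives conglomerability over countable partitions. The next lemma is a version of Dubins's (1962) upcrossing inequality.

**Lemma 2.** *Let $0\le a<b\le 1$. Every $P\in R$ gives probability at most $(a/b)^j$ to there being times $n_1<\dots<n_{2j}$ with $u_{n_i}\le a$ for odd $i$ and $l_{n_i}\ge b$ for even $i$.*

*Proof.* Choose each time as early as possible, and let $C_i$ be the event that the first $i$ times exist. It is a disjoint union of strings at which the $i$th time occurs. For odd $i$, Lemma 1(a) makes $1_{C_i}(a-v)$ and $1_{C_{i+1}}(v-b)$ acceptable. Hence
$$bP(C_{i+1})\le P(H\cap C_{i+1})\le P(H\cap C_i)\le aP(C_i).$$
The $C_i$ decrease, so the bound follows. ∎

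**Theorem 3.** *For a countably coherent representor and any event $H$, outside a null event either $l_\infty<u_\infty$ or $l_\infty=u_\infty=v$.*

*Proof.* By Lemma 2, applied to rational $a,b$, and Lemma 1(b), the event $l_\infty>u_\infty$ is null. Let $h$ equal $v-l_\infty$ where $l_\infty=u_\infty$, and 0 elsewhere. The main task is to show that $1_sh$ is fair for each string $s$.

*Step 1: nearly fair bets.* Fix $s$ and an integer $m\ge2$, and put $\eta=1/m$. Along each sequence, divide the times $0,1,2,\dots$ into consecutive blocks. A block ends as soon as the largest $l_n$ in it is at least the smallest $u_n$ in it minus $\eta$. Let $T_k$ be the event that the $k$th block ends. On $T_k$, let $p_k$ be the largest $l_n$ in that block. So the block contains a time with $l_n=p_k$ and a time with $u_n\le p_k+\eta$. Put
$$g_k=1_s1_{T_k}(v-p_k),\qquad E_k=T_k\setminus\big(T_{k+1}\cap\{|p_{k+1}-p_k|\le3\eta\}\big).$$

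Let $k\ge|s|$, and let $B$ be the event that block $k$ ends and $l_n\ge p_k-3\eta$ at some later time. Split $B$ into strings according to the first such time. Each of these strings determines $p_k$, and lies inside or outside $s$. So $1_s1_B(v-p_k+3\eta)$ is acceptable by Lemma 1(a). Since $T_k\setminus B\subseteq E_k$, we get $P(g_k)\ge-3\eta-P(E_k)$. The same argument, using the first later time with $u_n\le p_k+4\eta$, gives an upper bound. Thus for all $P\in R$,
$$|P(g_k)|\le4\eta+P(E_k).\tag{1}$$

*Step 2: few of the $E_k$ occur.* A sequence lies in $E_k$ either because block $k$ is the last to end, or because $|p_{k+1}-p_k|>3\eta$. In the second case there is a grid interval $[i\eta,(i+1)\eta]\subseteq[0,1]$ such that one of the two blocks contains a time with $u_n\le i\eta$ and the other a time with $l_n\ge(i+1)\eta$.

Classify these jumps by grid interval, direction and the parity of $k$. There are $4m$ classes. If a sequence lies in more than $4m(j+1)$ of the $E_k$, some class contains $j+1$ jumps. These occupy disjoint pairs of blocks, and so yield $j$ upcrossings of one grid interval. By Lemma 2, this has probability at most $m(1-1/m)^j$. Hence for all $P\in R$,
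$$\frac1N\sum_{N<k\le2N}P(E_k)\le\frac{4m(j+1)}N+m(1-1/m)^j .$$
Choose $j$, and then $N=N_m\ge\max(m,|s|)$, to make the right side at most $\eta$. Let $G_m$ be the average of the $g_k$ over $N_m<k\le2N_m$. By (1), $|P(G_m)|\le5/m$ for all $P\in R$.

*Step 3: the limit.* Blocks numbered above $N_m$ begin at time $N_m$ or later. Suppose $l_\infty<u_\infty$ at $x$. Then from some time on, all the $l_n$ lie below all the $u_n$ by a fixed margin. For large $m$ no block numbered above $N_m$ ends, and $G_m(x)=0$.

Suppose instead $l_\infty=u_\infty$ at $x$. Then every block ends, and for $k>N_m$,
$$\inf_{n\ge N_m}u_n-1/m\le p_k\le\sup_{n\ge N_m}l_n .$$
Both bounds tend to $l_\infty$. So $G_m\to1_sh$ off a null event, and $1_sh$ is fair by Lemma 1(c).

*Step 4.* The events $A$ for which $1_Ah$ is fair include all strings, the empty string among them. They are closed under complements, and under countable disjoint unions by Lemma 1(a). By the $\pi$–$\lambda$ theorem they include every event. So $|h|=1_Hh-1_{\neg H}h$ is fair. Each event $\{|h|>1/j\}$ is therefore null, and so is their union. ∎

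Three consequences hold outside a null event.

- If $u_n-l_n\to0$, both bounds converge to the truth.
- If the agent ends in error, then $\liminf_n(u_n-l_n)\ge u_\infty-l_\infty>0$.
- If $l_n\to1$ then $H$ is true, and if $u_n\to0$ then $H$ is false. So she is not deceived.

The theorem also limits how much error she can expect. For $0<c<1$, let $Y_c$ be the event that $l_n\ge c$ infinitely often, and $N_c$ the event that $u_n\le c$ infinitely often.

**Corollary 4.** *The event $Y_c\cap N_c$ is null. If $P\in R$ and $P(s)>0$, then*
$$cP(Y_c\cap\neg H\mid s)+(1-c)P(N_c\cap H\mid s)\le\min\{cP(\neg H\mid s),\,(1-c)P(H\mid s)\}.$$
*In particular, $P(W\mid s)\le\min\{P(H\mid s),P(\neg H\mid s)\}$.*

*Proof.* On $Y_c\cap N_c$ we have $l_\infty\ge c\ge u_\infty$, so Theorem 3 gives the first claim.

Start with a default verdict $e\in\{0,1\}$. At each time $n\ge|s|$, set the verdict $e_n$ to 1 if $l_n\ge c$, set it to 0 if $l_n<c$ and $u_n\le c$, and otherwise leave it unchanged. The gambles $1_s(e_n-e_{n-1})(v-c)$ are acceptable, and their partial sums are uniformly bounded. Off $Y_c\cap N_c$ the verdicts converge to a limit $e_\infty$, which is 1 on $Y_c$ and 0 on $N_c$. So $1_s(e_\infty-e)(v-c)$ is acceptable.

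Charge $c$ for a false verdict of 1, and $1-c$ for a false verdict of 0. The charge for a verdict $e'$ is $(1-c)v-e'(v-c)$. So given $s$, the expected charge for $e_\infty$ is at most that for either default. This gives the inequality. For the last claim take $c=1/2$. ∎

## 3 Meeting the Challenge, Almost Precisely

The construction uses two borrowed devices. One is to place probability on the far departures from a fixed sequence, using an ultrafilter; for related constructions see Khan, Pedersen and Stinchcombe (2026) and Li (2026). The other is to mix in a little complete ignorance, as in Walley's linear-vacuous models. I claim no novelty for the idea that such mixing can produce conglomerability (on that subject see Walley 1991, ch. 6, and Miranda and Zaffalon 2017). The difficulty is to use the ignorance so that it secures full countable coherence, never swamps a posterior, and is renewed after all data.

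For an admissible series with sum $f$, define the *shortfall* of a representor to be
$$\max\Big\{0,\ \limsup_N\sum_{i\le N}L(f_i)-L(f)\Big\}.$$
Since $L$ is superadditive, the shortfall is at most $2M$ if the partial sums are bounded by $M$. Call a representor *sound* if all its shortfalls are zero. Sound representors are countably coherent, and a single countably additive prior is sound.

Soundness survives countable mixing with fixed weights. If $R=\{\sum_jw_jP_j:P_j\in R_j\}$, then $L=\sum_jw_jL_j$, and the reverse Fatou lemma applies.

Fix a nonprincipal ultrafilter on the positive integers that contains the even numbers. For a bounded sequence $g$, let $U(g)$ be its limit along the ultrafilter. For $0<\eta<1/2$ and $k\ge1$, put
$$\rho_k(g)=(1-2\eta)U(g)+\eta\sum_n2^{-n}g(n)+\eta g(k),\qquad \Lambda(g)=\inf_k\rho_k(g).$$

**Lemma 5.** *Let $g,g_1,g_2,\dots$ be bounded sequences. Suppose the sums $G_N=g_1+\dots+g_N$ are uniformly bounded above, and $\limsup_NG_N\le g$ pointwise. Then $\limsup_N\sum_{i\le N}\Lambda(g_i)\le\Lambda(g)$.*

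*Proof.* The functional $\Lambda$ is a mixture of $g\mapsto\sum_n2^{-n}g(n)$ and $\Lambda_0=(1-\theta)U+\theta\inf$, where $\theta=\eta/(1-\eta)$. The claim holds for the first by the reverse Fatou lemma, so it suffices to prove it for $\Lambda_0$.

Put $d_i=U(g_i)-\inf g_i\ge0$, and
$$S_N=\sum_{i\le N}\Lambda_0(g_i)=U(G_N)-\theta\sum_{i\le N}d_i .$$
We may assume that $S=\limsup_NS_N$ is not $-\infty$. Since $U(G_N)$ is bounded above, this forces $\sum_i d_i<\infty$.

Now $g_i\ge\Lambda_0(g_i)-d_i$ pointwise. So for $K<N$ we have $G_N\ge G_K+S_N-S_K-\sum_{i>K}d_i$, and hence
$$g\ge G_K+S-S_K-\sum_{i>K}d_i .$$
Apply $\Lambda_0$, which is monotone, superadditive and commutes with adding constants. As $\Lambda_0(G_K)\ge S_K$, we get $\Lambda_0(g)\ge S-\sum_{i>K}d_i$. Let $K\to\infty$. ∎

Now take a string $t$ and a sequence $x$ that begins with it, which I call the *spine*. The *$n$th child* $t_n$ of $t$ is the string that follows $x$ for $|t|+n-1$ digits and then departs from it for one digit. Given $0<w<1$ and representors $R_n$ concentrated on $t_n$, their *composite* is the set of all priors
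$$P(f)=wf(x)+(1-w)\,\rho_k\big(n\mapsto P_n(f)\big),\qquad k\ge1,\ P_n\in R_n .$$

**Lemma 6.**

(a) *For each admissible series, the shortfall of the composite is at most $1-w$ times the supremum of the shortfalls of the $R_n$.*

(b) *For $P$ as displayed, $P(t_n)\ge(1-w)\eta2^{-n}$ and $P(\cdot\mid t_n)=P_n$.*

(c) *If $s$ is an initial segment of $x$, then $P(s)\ge1-2\eta$, and so $d(P(\cdot\mid s),P)\le2\eta$.*

*Proof.* The $P_n$ can be chosen independently, so the composite has lower expectation $L(f)=wf(x)+(1-w)\Lambda(n\mapsto L_n(f))$. Let $D$ be the supremum in (a). Apply Lemma 5 with $g_i(n)=L_n(f_i)$ and $g(n)=L_n(f)+D$. Together with $\sum_if_i(x)=f(x)$, this gives (a).

Part (b) holds because $U$ ignores any single child. Part (c) holds because $s$ contains $x$ and all but finitely many children. ∎

**Theorem 7.** *Let $H$ be a Belot problem and $0<\varepsilon<1/2$. There is a sound, and hence countably coherent, representor that is open-minded, $\varepsilon$-precise and $(\varepsilon/4)$-modest. Every string has an extension with $l>1-\varepsilon$ and an extension with $u<\varepsilon$. For every member $P$ and every string $s$,*
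$$P(W)\ge\tfrac12-\varepsilon,\qquad P(W\mid s)\ge(1-\varepsilon)\min\{P(H\mid s),P(\neg H\mid s)\}.$$

*Proof.* Put $a=\varepsilon^2/8$ and $\eta=a^2/2$.

*The tree.* We define *base strings* recursively. Each base string $t$ has a *level* $c_t\in\{\varepsilon/2,\ (1+\varepsilon)/2,\ 1-\varepsilon/2\}$ and a *target* $q_t$ within $a$ of $c_t$. The empty string is a base string, with level and target $(1+\varepsilon)/2$.

Given $t$, choose a spine $x_t$ beginning with $t$. Choose it in $H$ if $q_t\ge c_t$, and in $\neg H$ otherwise. This is possible because $H$ is a Belot problem. Define $q'_t$ by
$$q_t=a\,v(x_t)+(1-a)q'_t .$$
In the first case $q'_t\in[q_t-a,q_t]$, and in the second $q'_t\in[q_t,q_t+a]$. So $q'_t$ is within $a$ of $c_t$.

All the children of $t$ are base strings. The even-numbered ones have level $c_t$ and target $q'_t$. The odd-numbered ones have levels $\varepsilon/2$ and $1-\varepsilon/2$ alternately, with target equal to level.

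*The priors.* Let $\kappa$ assign a positive integer to each base string, and consider the two systems of equations
$$P_t(f)=af(x_t)+(1-a)\rho_{\kappa(t)}\big(n\mapsto P_{t_n}(f)\big),$$
$$Q_t(f)=af(x_t)+(1-a)U\big(n\mapsto Q_{t_n}(f)\big).$$
For fixed $f$, each right side is a contraction of the bounded functions of $t$. So each system has a unique bounded solution. Iterating from the point masses at the $x_t$ shows that $P_t$ and $Q_t$ are priors concentrated on $t$.

Let $R_t$ be the set of all $P_t$ as $\kappa$ varies. Since $P_t$ depends only on the values of $\kappa$ at $t$ and its descendants, $R_t$ is the composite of the $R_{t_n}$. Our representor $R$ is $R_t$ for the empty string.

*Soundness.* Fix an admissible series. The supremum $D$ of the shortfalls of all the $R_t$ is finite, and Lemma 6(a) gives $D\le(1-a)D$. So $D=0$.

*The posteriors.* Let $\Delta=\sup_td(P_t,Q_t)$. The equations give $\Delta\le(1-a)(2\eta+\Delta)$, so $\Delta\le2\eta(1-a)/a$.

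Take any string $s$, and let $t$ be the longest base string that begins $s$. Then $s$ is an initial segment of $x_t$. By Lemma 6(b) and (c), $L(s)>0$, and every $P\in R$ satisfies
$$d\big(P(\cdot\mid s),Q_t\big)\le2\eta+\Delta\le a.\tag{2}$$
So $R$ is $\varepsilon$-precise.

The targets solve the equations for $Q_t(H)$, since $U$ sees only the even children. Hence $Q_t(H)=q_t$, and
$$|P(H\mid s)-c_t|\le2a.\tag{3}$$
Every string extends to base strings of levels $\varepsilon/2$ and $1-\varepsilon/2$. As $2a<\varepsilon/4$, this gives open-mindedness and the claim about extensions.

*Error.* By (3), along $x_t$ from $t$ onwards the agent is confident in $H$ if $c_t>1/2$, and in $\neg H$ otherwise. Put $y_t=1-q_t$ in the first case and $y_t=q_t$ in the second. Then $y_t$ solves the equations for $Q_t(W)$, so $Q_t(W)=y_t$.

Write $b=\min(c_t,1-c_t)\ge\varepsilon/2$. By (2) and (3),
$$P(W\mid s)\ge b-2a,\qquad\min\{P(H\mid s),P(\neg H\mid s)\}\le b+2a .$$
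Now $b-2a\ge\varepsilon/4$. Since $4a\le\varepsilon b$, we also have $b-2a\ge(1-\varepsilon)(b+2a)$. Finally, at the empty string $b-2a\ge1/2-\varepsilon$. ∎

By Corollary 4, neither the $1/2$ nor the minimum in this theorem can be improved.

## 4 How Modest Can One Be?

Suppose an agent is countably coherent and $\varepsilon$-precise. By Theorem 3, outside a null event all limit points of $l_n$ and $u_n$ lie within $\varepsilon$ of $l_\infty$. So we may call $l_\infty$ her *final credence*, and ask what she can believe about its relation to the truth.

A *prospect* is a countably additive probability $\pi$ on $[0,1]\times\{0,1\}$. Write $Z$ and $V$ for the coordinates, to be read as final credence and truth value. The *base rate* of $\pi$ is $\pi(V=1)$, and $\langle z,b\rangle$ is the point mass at $(z,b)$.

A *test* is a function $F:[0,1]\times\{0,1\}\to[0,1]$ that is 1-Lipschitz in its first argument. A representor *matches $\pi$ within $\varepsilon$* if $|P(F(l_\infty,v))-\pi(F)|\le\varepsilon$ for all members $P$ and all tests $F$. Say that $\pi$ is *attainable* for $H$ if, for every $\varepsilon>0$, some countably coherent, $\varepsilon$-precise representor matches it within $\varepsilon$.

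To construct agents we use a more demanding notion. Let $\mathcal A$ be the set of prospects $\pi$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that, for every Belot problem, some sound, open-minded, $\varepsilon$-precise, $\delta$-modest representor matches $\pi$ within $\varepsilon$.

**Lemma 8.**

(a) *$\mathcal A$ is closed under weak convergence.*

(b) *$\mathcal A$ contains $\langle0,0\rangle$ and $\langle1,1\rangle$.*

(c) *$\mathcal A$ is convex.*

(d) *Let $\pi'\in\mathcal A$ have base rate $p'$. Let $b\in\{0,1\}$ and $0<w<1$, and put $p=wb+(1-w)p'$. Then $w\langle p,b\rangle+(1-w)\pi'\in\mathcal A$.*

*Proof.* (a) The tests are uniformly bounded and equicontinuous, so weak convergence is uniform on them.

(b) Run the construction of Theorem 7 with level and target $\varepsilon/2$ at the empty string. Soundness, open-mindedness, precision and modesty are proved as before. By (3), $l_\infty\le\varepsilon/2+2a$ on every spine of that level. Uniqueness of solutions then shows that the $Q_t$ of the empty string gives this inequality probability 1. It gives $H$ probability $\varepsilon/2$. So by (2), the representor matches $\langle0,0\rangle$ within $2\varepsilon$. The other case is symmetric.

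For the remaining parts, note that if $H$ is a Belot problem, so is $\{y:ty\in H\}$ for each string $t$. We can therefore place a witness for any member of $\mathcal A$ inside any string, with $\delta$ independent of the string.

(c) Place witnesses for the two prospects inside the strings 0 and 1, and mix them with the required fixed weights. After the first digit, the posteriors are those of one of the witnesses. At the empty string, precision, modesty and matching are preserved by mixing.

(d) Let $\varepsilon<1/4$, and choose a spine $x$ with $v(x)=b$. Inside each child of the empty string, place a witness for $\pi'$ with parameters $\varepsilon$ and $\delta$. Form the composite with weight $w$ and $\eta=\varepsilon$. By Lemma 6 it is sound, gives every string positive lower probability, and has the posteriors of the witnesses inside the children. So it is open-minded.

It remains to consider initial segments $s$ of $x$. Two members are at distance at most $\eta+\varepsilon$, so their posteriors after $s$ are at distance at most $6\varepsilon$. Since $s$ contains all but finitely many children, $P(W\mid s)\ge(1-w)(1-2\eta)\delta$.

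Finally, $|P(H)-p|\le\varepsilon$, so $|l_\infty(x)-p|\le3\varepsilon$ by Lemma 6(c). Hence the composite matches the stated prospect within $3\varepsilon$. ∎

**Theorem 9.** *Let $H$ be a Belot problem, and let $\pi$ be a prospect with base rate $q$. Then $\pi$ is attainable for $H$ if and only if, for every $0<c<1$,*
$$c\,\pi(Z>c,V=0)+(1-c)\,\pi(Z<c,V=1)\le\min\{c(1-q),\,(1-c)q\}.\tag{4}$$
*When (4) holds, the representors can all be taken to be open-minded and $\delta$-modest, for some $\delta>0$ depending on $\pi$ and $\varepsilon$.*

*Proof.* Suppose $\pi$ is attainable. Fix $c$ and $0<\gamma<1$, and use the test
$$F(z,0)=c\min\{\gamma,(z-c)^+\},\qquad F(z,1)=(1-c)\min\{\gamma,(c-\gamma-z)^+\}.$$
Take a representor that witnesses attainability for some $\varepsilon<\gamma$. Off a null event, $u_\infty\le l_\infty+\varepsilon$. So $l_\infty>c$ implies $Y_c$, and $l_\infty<c-\gamma$ implies $N_c$. By Corollary 4, each member satisfies
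$$P(F(l_\infty,v))\le\gamma\min\{cP(\neg H),(1-c)P(H)\}.$$
Also $|P(H)-q|\le\varepsilon$. Let $\varepsilon\to0$, divide by $\gamma$, and let $\gamma\to0$. This gives (4).

Conversely, suppose $\pi$ satisfies (4) but is not in $\mathcal A$. As $\mathcal A$ is closed and convex, the Hahn–Banach theorem gives a continuous $F$ with
$$\pi(F)>M:=\sup_{\pi'\in\mathcal A}\pi'(F).$$
For $p\in[0,1]$, let $\varphi(p)$ be the supremum of $\pi'(F)$ over those $\pi'\in\mathcal A$ with base rate $p$. By Lemma 8(b) and (c), $\varphi$ is defined everywhere, bounded and concave. Also $\varphi\le M$.

Let $\varphi_0$ and $\varphi_1$ be its one-sided limits at 0 and 1. Concavity gives $\varphi(0)\le\varphi_0$ and $\varphi(1)\le\varphi_1$. Like any bounded concave function, $\varphi$ has the representation
$$\varphi(p)=(1-p)\varphi_0+p\varphi_1+\int\min\{c(1-p),(1-c)p\}\,d\nu(c)\qquad(0<p<1),$$
where $\nu=-\varphi''$ is a nonnegative measure on $(0,1)$.

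Let $p\in(0,1)$ not be an atom of $\nu$, so that $\varphi$ is differentiable at $p$. For $p'<p$, apply Lemma 8(d) with $b=1$ and $w=(p-p')/(1-p')$. This gives $\varphi(p)\ge wF(p,1)+(1-w)\varphi(p')$, that is,
$$F(p,1)\le\varphi(p)+(1-p)\frac{\varphi(p)-\varphi(p')}{p-p'} .$$
Letting $p'\uparrow p$ gives $F(p,1)\le\varphi(p)+(1-p)\varphi'(p)$. Likewise, $b=0$ and $p'\downarrow p$ give $F(p,0)\le\varphi(p)-p\varphi'(p)$. In terms of $\nu$, these say
$$F(p,1)\le\varphi_1+\int_{c>p}(1-c)\,d\nu(c),\qquad F(p,0)\le\varphi_0+\int_{c<p}c\,d\nu(c).\tag{5}$$

By continuity of $F$, the first inequality extends to every $p<1$, approaching from the right. It holds at $p=1$ because $F(1,1)\le\varphi(1)\le\varphi_1$. The second extends to all of $[0,1]$ symmetrically.

Integrate (5) against $\pi$, exchange the order of integration, and use (4). We obtain
$$\pi(F)\le(1-q)\varphi_0+q\varphi_1+\int\min\{c(1-q),(1-c)q\}\,d\nu(c).$$
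The right side is $\varphi(q)$, $\varphi_0$ or $\varphi_1$, according as $0<q<1$, $q=0$ or $q=1$. In each case it is at most $M$, a contradiction. So $\pi\in\mathcal A$, which proves both remaining claims. ∎

The left side of (4) is the expected cost, ignoring ties, of deciding by one's final credence whether to bet on $H$ at price $c$. The right side is the expected cost of deciding now. Proper scoring rules are built from such decisions (Schervish 1989), so (4) can also be read as saying that the final credence is expected to be at least as accurate as the initial one.

A precise, countably coherent agent must have $Z=V$ almost surely. With arbitrarily little imprecision, much more is possible. The prospect with $Z$ constant at $q$ satisfies (4), so an open-minded agent can be almost sure that she will end where she began. The prospect
$$0.5\langle1,1\rangle+0.45\langle0,0\rangle+0.05\langle0.9,0\rangle$$
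also satisfies (4). So her final credence need not even be calibrated.

## 5 Objections and Replies

There are three objections to consider, and I will answer them together.

**Objection 1.** *Countable Coherence is too weak. The bound on partial sums should be dropped, or every bounded pointwise limit of acceptable gambles should be acceptable.*

**Objection 2.** *Belot's typical failure is that of being flummoxed, or changing one's mind infinitely often. These agents give that no probability.*

**Objection 3.** *The agent of Theorem 7 is modest about one question only, and nobody would use her priors to learn from data.*

**Reply.** The bound on partial sums cannot simply be dropped, since countably additive agents need it too. Betting on a fair coin, and doubling the stake until the first loss, gives a series of fair bets that almost surely loses.

Closure under bounded pointwise limits would indeed restore immodesty. It implies Countable Coherence. Let $B_k$ be the event that $l_n>1/2$ for some $n\ge k$, and let $B=\bigcap_kB_k$. If $A$ is a finite union of strings, then $1_A1_{B_k}(v-1/2)$ is acceptable for large $k$, by Lemma 1(a). So its limit $1_A1_B(v-1/2)$ is acceptable. The monotone class theorem extends this to every event $A$, and taking $A=\neg H$ shows that $B\setminus H$ is null. The other kind of error is null by symmetry.

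But the usual arguments for countable additivity, from conglomerability and from bounded countable Dutch books, do not support this closure principle. The agent of Theorem 7 satisfies their demands and violates it. For precise agents the principle is equivalent to Countable Coherence. For imprecise agents it is a further assumption, and needs a further argument.

The second objection is correct as a description, and by Corollary 4 it applies to every countably coherent agent. Anyone who insists on positive probability for being flummoxed must give up Countable Coherence. What can be had along with it is the thought that one may settle on the wrong answer.

As for the third objection, the construction can handle countably many questions at once, and can be grafted onto any countably additive prior of full support.

**Theorem 10.** *Let $H_1,H_2,\dots$ be Belot problems, with error events $W_1,W_2,\dots$. Let $\mu$ be a countably additive prior that gives every string positive probability, and let $0<\varepsilon<1/2$. There is a countably coherent, $\varepsilon$-precise representor $R$, giving every string positive lower probability, such that:*

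(a) *$R$ is open-minded about each $H_j$, and $\inf_{P\in R}P(W_j\mid s)>0$ for all $j$ and $s$;*

(b) *with $\mu$-probability at least $1-\varepsilon$, the quantity $\sup_{P\in R}d\big(P(\cdot\mid x^n),\mu(\cdot\mid x^n)\big)$ never exceeds $\varepsilon$ and tends to 0.*

*Proof.* In the construction of Theorem 7, give each base string a *topic* $H_j$, and choose its spine with reference to that topic. Even children inherit the topic. Odd children run through all topics, each at both extreme levels.

Soundness and (2) are unaffected. The estimates for credence and error hold at each base string for its own topic. Every string extends to base strings of each topic and each extreme level, and these have positive lower probability. So this representor satisfies (a). The same construction can be carried out inside any string $r$; call the result $R^r$.

Every string has extensions of arbitrarily small $\mu$-probability. So there are pairwise disjoint strings $r$ whose union $G$ is dense and has $\mu(G)\le\varepsilon^2$. Let $R$ consist of the priors
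$$P(A)=\mu(A\setminus G)+\sum_r\mu(r)P^r(A),\qquad P^r\in R^r .$$
This is a mixture of sound representors with fixed weights, so it is sound. Inside $r$, its posteriors are those of $R^r$. Since $G$ is dense, every string has positive lower probability and (a) holds.

After a string $s$ that extends no $r$, the posteriors are mixtures with fixed weights. They are therefore within $\varepsilon$ of one another, and within $\mu(G\mid s)$ of $\mu(\cdot\mid s)$.

By Doob's maximal inequality, the event $\sup_n\mu(G\mid x^n)\le\varepsilon$ has $\mu$-probability at least $1-\varepsilon$. On that event $x\notin G$, so $\mu(G\mid x^n)\to0$ almost surely by Lévy's theorem. This gives (b). ∎

The modesty in Theorem 10 is positive after all data, but I have not shown it to be bounded away from zero, as it is in Theorem 7. Still, suppose you trust some countably additive prior of full support. There is a countably coherent agent who, by that prior's own lights, will very probably agree with it closely at every stage. And on each of countably many Belot problems, whatever she has seen, she allows that she may end up confident and wrong.

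## References

Adams, E. (1962). On rational betting systems. *Archiv für mathematische Logik und Grundlagenforschung* 6.

Belot, G. (2013). Bayesian orgulity. *Philosophy of Science* 80, 483–503.

Dubins, L. (1962). Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics* 6.

Elga, A. (2016). Bayesian humility. *Philosophy of Science* 83, 305–323.

Gong, R., J. Kadane, M. Schervish, T. Seidenfeld and R. Stern (2021). Deceptive credences. *Ergo* 7.

Good, I. J. (1967). On the principle of total evidence. *British Journal for the Philosophy of Science* 17.

Juhl, C. and K. Kelly (1994). Realism, convergence, and additivity. *PSA 1994*.

Khan, M. A., A. P. Pedersen and M. Stinchcombe (2026). Almost-uniform Bayesian convergence to the truth is not characterized by countable additivity on conditional hitting times. arXiv:2609.20683.

Li, Y. (2026). A finitely additive probability separating two modes of Bayesian convergence to the truth. arXiv:2612.23889.

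Miranda, E. and M. Zaffalon (2017). Full conglomerability. *Journal of Statistical Theory and Practice* 11.

Nielsen, M. (2021). Convergence to the truth without countable additivity. *Journal of Philosophical Logic* 50, 395–414.

Nielsen, M. and R. Stewart (2019). Obligation, permission, and Bayesian orgulity. *Ergo* 6.

Purves, R. and W. Sudderth (1976). Some finitely additive probability. *Annals of Probability* 4.

Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17.

Shafer, G., V. Vovk and A. Takemura (2012). Lévy's zero-one law in game-theoretic probability. *Journal of Theoretical Probability* 25. arXiv:0905.0254.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

Weatherson, B. (2015). For Bayesians, rational modesty requires imprecision. *Ergo* 2(20).

Williamson, J. (1999). Countable additivity and subjective probability. *British Journal for the Philosophy of Science* 50.
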